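# The Sharp Delay Constant of Temporal Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Temporal local differential privacy (TLDP) protects a time series by moving its values in time, so that a swap of two values at most $k$ timestamps apart is hard to detect. We determine the smallest maximum delay compatible with $(\epsilon,\delta)$-TLDP, including its leading constant. Assume that the value domain is infinite, $\epsilon$ is fixed, $\delta\to0$, and $k=\delta^{-\alpha+o(1)}$. For mechanisms that release only true values and miss each with vanishing probability, the optimum is $(c(\alpha)+o(1))\,k\ln(1/\delta)/\epsilon$, where**

$$c(\alpha)=2+2\inf_{q=1,2,\dots}\Big\{\frac1q+(q-1)\alpha\Big\}.$$

**The constant rises from 2 to 4 through infinitely many linear pieces. It is attained by the Gate mechanism, an online mechanism with correlated timestamp noise that has no missing or repeated values, and no empty ones after a warm-up. The matching lower bound also covers mechanisms that inspect values, repeat them, or leave timestamps empty.**

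***Index Terms*—Local differential privacy; time series data; temporal perturbation; lower bounds**

## I. Introduction

Many personal time series, such as meter readings and medical measurements, are useful only if their values are exact. For such data, Ye et al. [1] introduced TLDP, under which a mechanism perturbs timestamps and leaves values intact. They measured utility by missing, repetition, empty and delay costs, and designed the Threshold mechanism to remove the first three. Later work [2] introduced $(\epsilon,\delta)$-TLDP and further mechanisms. Neither paper gives a lower bound on the delay of an arbitrary mechanism.

In [1], a single parameter $k$ is both the range of protected swaps and the length of the release window. We separate these roles and ask for the least maximum delay $w$ that protects swaps of range $k$. Write $L=\ln(1/\delta)$ and $\Lambda=kL/\epsilon$. Standard techniques leave a gap of a factor of two. Group privacy, applied to one value, gives $w\gtrsim2\Lambda$. Independent timestamp noise achieves $w\approx4\Lambda$, because a swap moves two values and both consume budget.

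We show that each answer is correct at one extreme, and that neither is correct in between (Table I). Two displacements can share one charge to the budget, but only when both have probability below about $1/k$. Using this saving optimally is a scheduling problem. Its solution has an integer number of rounds, which produces a phase transition at each $k=\delta^{-1/(q(q+1))}$.

**TABLE I. The optimal constant for $k=\delta^{-\alpha+o(1)}$**

| $\alpha$ | $c(\alpha)$ |
|---|---|
| $\ge 1/2$ | $4$ |
| $[1/6,\,1/2]$ | $3+2\alpha$ |
| $[1/12,\,1/6]$ | $8/3+4\alpha$ |
| $[\frac1{q(q+1)},\,\frac1{q(q-1)}]$ | $2+2/q+2(q-1)\alpha$ |
| $0$ | $2$ |

For fixed $\epsilon$ and $\delta\to0$, we make three contributions.

- We construct a lossless online mechanism with maximum delay at most $(c(\alpha)+o(1))\Lambda$.
- We reduce every mechanism with an infinite value domain and a vanishing missing rate to a deterministic scheduling problem.
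- We solve this problem exactly, which proves that $c(\alpha)$ is optimal.

Section II defines the problem and states the result. Section III gives the baseline bound. Section IV presents the Gate mechanism, and Section V proves its optimality. Sections VI and VII discuss related work and conclude.

## II. Preliminaries and Problem Definition

### A. Privacy in the Temporal Setting

A time series $S=(S_1,S_2,\dots)$ takes values in an infinite domain. A mechanism $\mathcal A$ outputs a series $R=(R_1,R_2,\dots)$.

*Definition 2.1:* (**TLDP** [1], [2]) Two series are neighbors if one is obtained from the other by swapping the entries at some $i,j$ with $|i-j|\le k$. A mechanism satisfies $(\epsilon,\delta)$-TLDP if, for all neighbors $S,S'$ and all measurable sets $O$ of outputs,
$$\Pr(\mathcal A(S)\in O)\le e^\epsilon\Pr(\mathcal A(S')\in O)+\delta .$$

The definitions in [1], [2] are written for single outputs. We use sets of outputs, as is standard when $\delta>0$ [3].

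### B. Cost of Released Time Series

*Definition 2.2:* A mechanism has **maximum delay** $w$ if every $R_t$ is empty or is one of $S_{t-w},\dots,S_t$. Its **missing rate** $\mu$ is the supremum, over all $i$ and all series with distinct values, of the probability that $S_i$ never appears in $R$. It is **lossless** if it releases every entry exactly once and has no empty output after a fixed warm-up period.

### C. Main Result

Put $\varphi_q=1/q+(q-1)\alpha$ and $\varphi=\inf_{q\ge1}\varphi_q$, so that $c(\alpha)=2+2\varphi$. Since $c$ is constant for $\alpha\ge1/2$, we cap $\alpha$ at $1/2$.

*Theorem 2.3:* (**Optimal Maximum Delay**) Fix $\epsilon>0$. Let $\delta\to0$, and let $k=k(\delta)\ge1$ satisfy $\min\{(\ln k)/L,\,1/2\}\to\alpha$.

1. There is a lossless online $(\epsilon,\delta)$-TLDP mechanism with $w\le(c(\alpha)+o(1))\Lambda$.
2. Over an infinite value domain, every $(\epsilon,\delta)$-TLDP mechanism with $\mu=o(1)$ has $w\ge(c(\alpha)-o(1))\Lambda$.

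## III. Baseline Bound

We first remove any dependence on the values. For a vector $T$, let $T^{ij}$ be $T$ with entries $i,j$ swapped.

*Lemma 3.1:* Given an $(\epsilon,\delta)$-TLDP mechanism with parameters $w,\mu$, and any $N$, there is a random vector $T=(T_1,\dots,T_N)$ with the following properties. Each $T_i$ lies in $[i,i+w]\cup\{\infty\}$, the finite entries are distinct integers, and $\Pr(T_i=\infty)\le\mu$. For $|i-j|\le k$ and every $[0,1]$-valued function $\psi$,
$$\mathbb E\psi(T)\le e^\epsilon\,\mathbb E\psi(T^{ij})+\delta. \tag{1}$$

*Proof.* Let the input be a uniformly random ordering $\pi$ of $N$ distinct values, followed by a fixed sequence of further distinct values. Let $T_i=T(\pi,R)_i$ be the first timestamp at which $\pi_i$ appears in $R$. For fixed $\pi$, apply TLDP to the inputs $\pi,\pi^{ij}$ and the test $R\mapsto\psi(T(\pi,R))$. Since $T(\pi,R)=T(\pi^{ij},R)^{ij}$, averaging over $\pi$ gives (1). ∎

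Partition the output timestamps into **columns** of $k$ consecutive timestamps. The next bound is the usual group privacy argument [3].

*Proposition 3.2:* If $\mu<1$ and $w<\infty$, then $\delta>0$. If $\mu\le1/2$, then $w\ge(2-o(1))\Lambda$.

*Proof.* Let $p_i(m)$ be the probability that $T_i$ lies in column $m$. Take $i$ and $N-i$ large, and choose $m$ with $p_i(m)\ge(1-\mu)/(w/k+2)$. Iterating (1) gives
$$p_{i\pm jk}(m)\ge e^{-\epsilon j}p_i(m)-\delta/(e^\epsilon-1).$$
If the right side is positive, then $2jk\le w+k$. For $\delta=0$ it is positive for every $j$. For $\mu\le 1/2$ and $w=O(\Lambda)$ it is positive for some $j=(L-O(\ln L))/\epsilon$. ∎

This proves part 2 of Theorem 2.3 for $\alpha=0$. It also explains why we need $\delta>0$. The mechanisms of [1] have finite delay, so they cannot satisfy pure TLDP for the whole released series in our setting. The quantity controlled there is the ratio between the dispatching probabilities of a single value.

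## IV. Gate Mechanism

### A. Motivation

Suppose each value receives a random target time. The most revealing outcome sends one of two swapped values far into the past and the other far into the future. With independent noise, the swap changes the likelihood of both events.

We instead make long displacements pass through shared random *gates*. The probability that a gate is open enters the likelihood once, however many values use it. Gates apply only to displacements so rare that the other values are unlikely to reveal the state of a gate.

### B. Perturbation Protocol

Fix an integer $q\ge1$, and assume that $\delta$ is sufficiently small in terms of $\epsilon$. Set
$$\eta=L^{-1/4},\qquad \epsilon_0=\epsilon-4\eta,\qquad t=\lceil L^{3/4}\rceil,$$
$$\ell=\Big\lceil\frac{\ln(8/(\eta\delta))}{q\epsilon_0}\Big\rceil,\qquad a=\min\Big\{\ell,\Big\lceil\frac{\ln(2k/\eta^3)}{\epsilon_0}\Big\rceil\Big\},$$
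$$\nu=(q+1)\ell+(q-1)a,\qquad d=k(\nu+2t+1),\qquad w=2d .$$

For $n\in\mathbb Z$, **block** $n$ consists of positions $(n-1)k+1,\dots,nk$. Label the boundaries between consecutive blocks periodically, from left to right: $a$ boundaries of type A, then $\ell-a$ **gates**, then $a$ boundaries of type B. Each gate is independently open with probability $e^{-\epsilon_0}$. Its state is drawn once and kept secret.

The **route** from a target block $m$ to a source block $n$ lists the boundaries between them, starting at $m$. Its **tolls** are its type A boundaries if $m<n$, and its type B boundaries if $m>n$. A gate on the route is **active** if at least $a$ tolls precede it. Define
$$\omega(n,m)=e^{-\eta|n-m|-\epsilon_0\cdot\#\text{tolls}}\cdot\mathbf 1\{\text{all active gates are open}\}.$$

**Algorithm 1: Gate mechanism.** Start with an empty pool. At each timestamp $i$, lying in block $n$:

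1. Draw a target $m\in\mathbb Z$ with probability proportional to $\omega(n,m)$.
2. Add $S_i$ to the pool with key $m+\mathrm{Unif}[0,1)$.
3. If $i>d$, release one entry from the pool. Choose $S_{i-w}$ if it is still there, and otherwise the entry with the smallest key.

The mechanism is online and lossless, and has maximum delay $w$. Step 1 can use rejection sampling from a two-sided geometric distribution, drawing gates as needed. Given the gates, the keys are independent. Since $\omega(n,n)=1$, target $m$ has conditional probability at most $\omega(n,m)$.

### C. Privacy Analysis

*Lemma 4.1:* An entry in block $n$ has a target with $|m-n|\ge\nu$ with probability at most $\delta/4$.

*Proof.* In either direction, a route sees the periodic pattern of $a$ tolls, $\ell-a$ gates, and $a$ other boundaries. We claim that its first $\nu=q(\ell+a)+(\ell-a)$ boundaries include at least $q\ell$ tolls and active gates.

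The first $q$ periods contain $q\ell$ tolls and gates. The last $\ell-a$ boundaries compensate for the inactive gates, as follows.

- If the route starts at the first toll of a period, or among the other boundaries, no gate is inactive.
- If it starts at a later toll, $\ell-a$ gates are inactive, and the last $\ell-a$ boundaries are all tolls or active gates.
- If it starts with $j$ gates, only these are inactive, and the last $\ell-a$ boundaries include $j$ active gates.

Hence $\mathbb E\,\omega(n,m)\le e^{-\eta|n-m|-\epsilon_0q\ell}$ for $|m-n|\ge\nu$. The sum over these $m$ is at most $(2/\eta)e^{-\epsilon_0q\ell}\le\delta/4$. ∎

*Lemma 4.2:* If $|i-j|\le k$, swapping keys $i$ and $j$ changes the probability of any event about the key sequence by a factor of at most $e^\epsilon$.

*Proof.* Keys in one block are exchangeable, so suppose $i,j$ lie in blocks $n,n+1$. The routes from any target to these blocks differ only in a final boundary, the one between $n$ and $n+1$.

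If this boundary has type A, condition on all gates. The two weights have the same support, on which $\omega(n+1,m)/\omega(n,m)\in\{e^{-\eta-\epsilon_0},e^{\eta}\}$. The swap therefore changes the likelihood by at most $e^{\epsilon_0+2\eta}$. Type B is symmetric.

If it is a gate, condition on all other gates. Let $P_1,P_0$ be the laws of the keys when it is open and closed. Under $P_1$ the swap changes the likelihood by at most $e^{2\eta}$. Let $F$ be the event that no entry chooses a route on which this gate is active. Then $P_0=P_1(\cdot\mid F)$.

There are $2u$ routes of length $u$ across the gate, and any route on which it is active has at least $a$ tolls. Gates exist only if $a<\ell$, so
$$P_1(F^c)\le ke^{-\epsilon_0a}\sum_{u\ge1}2ue^{-\eta u}\le 2ke^{-\epsilon_0a}/\eta^2\le\eta .$$
The mixture $e^{-\epsilon_0}P_1+(1-e^{-\epsilon_0})P_0$ thus has density between $e^{-\epsilon_0}$ and $1/(1-\eta)$ with respect to $P_1$. The total factor is at most $e^{\epsilon_0+2\eta}/(1-\eta)\le e^\epsilon$. ∎

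*Theorem 4.3:* (**TLDP Guarantee**) For sufficiently small $\delta$, the Gate mechanism satisfies $(\epsilon,\delta)$-TLDP.

*Proof.* Let $S,S'$ differ at $i<j$, with $i$ in block $n$. Call the two swapped entries *marked*. Draw keys for $S$, and run the pool on both inputs with each entry keeping its key. By Lemma 4.2, it suffices to show that the two outputs agree with probability at least $1-\delta$.

Let $X_1$ count entries in blocks $\le n-\nu-t$ with target $\ge n-\nu$. Let $X_2$ count entries in blocks $\ge n+\nu+t$ with target $\le n+\nu$. Given the gates, each is a sum of independent indicators with mean at most $4ke^{-\eta t}/\eta^2$. By the Chernoff bound, each reaches $kt$ with probability at most
$$\big(4e^{1-\eta t}/(\eta^2t)\big)^{kt}\le e^{-\eta t^2}\le\delta/4 .$$
Together with Lemma 4.1, this shows that with probability at least $1-\delta$ we have $X_1,X_2<kt$ and both marked keys lie in $[n-\nu,n+\nu+1)$. Assume this, and consider either run.

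Fewer than $k(\nu+t+1)+kt=d$ of the first $j$ entries have key at least $n-\nu$. Each release chooses among $d+1$ entries, so no marked entry is released by time $j$.

Among the entries that arrive after time $j$ and before time $i+w$, more than $w-k(\nu+t)-kt>d$ have key at least $n+\nu+1$. None of them reaches its deadline before time $i+w$. If a marked entry remained after step $i+w-1$, all of them would remain too, which exceeds the pool size.

So the two pools agree at time $j$, and neither marked deadline is ever used. The outputs are identical. ∎

### D. Delay Minimization

For fixed $q$ we have $\ell=(1+o(1))L/(q\epsilon)$. If $\alpha<1/2$, then also $a\le(\alpha+o(1))L/\epsilon$, and so
$$w\le(2+2\varphi_q+o(1))\Lambda .$$
Choose the best $q$, letting $q\to\infty$ slowly if $\alpha=0$. If $\alpha=1/2$, the choice $q=1$ gives $w=(4+o(1))\Lambda$. This proves part 1 of Theorem 2.3.

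## V. Optimality of the Gate Mechanism

Assume $0<\alpha\le1/2$ and $\mu=o(1)$. Passing to a subsequence, suppose $w/\Lambda\to C<\infty$. We must show that $C\ge2+2\varphi$. Auxiliary symbols from Section IV are not carried over.

### A. From Mechanisms to Path Systems

Fix an output column and move an input position away from it. The probability of landing in that column decays, and its exponent in base $\delta$ traces a path from 0 to 1. Privacy limits the speed of each path. It also limits the combined speed of two paths while their levels lie in
$$\Omega=\{(u,v)\in[0,\infty)^2:\ u+v<1,\ \min(u,v)<\alpha\}.$$

*Definition 5.1:* (**Path System**) Let $f,g\ge0$. A *forward path* starting at $s$ is a nondecreasing 1-Lipschitz function $U$ on $[s,s+1+f]$ that goes from 0 to 1. A *backward path* starting at $s$ is a nonincreasing 1-Lipschitz function $V$ on $[s-1-g,s]$ that goes from 1 to 0. It is traversed from right to left.

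An *$(f,g)$-system* is a set of paths containing a forward and a backward path starting at every real time, with the following property. Whenever two of its paths satisfy $(U,V)\in\Omega$ throughout $[t,t']$,
$$[U(t')-U(t)]+[V(t)-V(t')]\le t'-t. \tag{2}$$

To construct a system, choose $K\to\infty$ with $K\le L$ and $\mu K\to0$. Put $s_0=\lceil L\rceil$ and $B=\lfloor k/(s_0+1)\rfloor$. Since $\alpha>0$, we have $s_0B=(1-o(1))k$. Apply Lemma 3.1 with a multiple $N\sim K\Lambda$ of $B$, and split $[1,N]$ into **cells** of $B$ positions. Positions in cells at index distance at most $s_0$ are within distance $k$.

Let $\hat p_n(m)$ be the fraction of positions $i$ in cell $n$ with $T_i$ in column $m$, counting $\infty$ as a column. There are $L^{O(1)}$ relevant cells and columns. Let $Z$ be the array $\hat p$ plus independent Laplace noise of scale $L/B$ in each entry. Conditioning on $Z$ makes frequent events nearly independent.

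*Lemma 5.2:* There is a value $z$ of $Z$ given which the expected number of infinite $T_i$ is $o(\Lambda)$, and for which $p_n(m)=\mathbb E[\hat p_n(m)\mid Z=z]$ has the following properties. For some $\delta'=\delta L^{O(1)}$, uniformly over $0<|n-n'|\le s_0$ and all $m,m'$:

1. $p_n(m)\le e^{\epsilon+o(1)}p_{n'}(m)+\delta'$.
2. For each fixed $\theta>0$, if $p_n(m)p_{n'}(m')\ge\delta^{1-\theta}$ and $\max\{p_n(m),p_{n'}(m')\}\ge\delta^{\alpha-\theta}$, then
$$p_n(m)p_{n'}(m')\le e^{\epsilon+o(1)}p_n(m')p_{n'}(m).$$

*Proof.* A swap changes $\hat p$ by at most $4/B$ in $\ell_1$ norm, so it changes the conditional density of $Z$ by a factor of at most $e^{4/L}$. For a measurable set $O$, apply (1) to the test that $Z\in O$, $T_i$ is in column $m$, and $T_j$ is in column $m'$. Averaging over $i$ in cell $n$ and $j$ in cell $n'$ gives
$$\mathbb E[\mathbf 1_O(Z)\hat p_n(m)\hat p_{n'}(m')]\le e^{\epsilon+4/L}\,\mathbb E[\mathbf 1_O(Z)\hat p_n(m')\hat p_{n'}(m)]+\delta .$$
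Write $P_{nn'}(m,m')=\mathbb E[\hat p_n(m)\hat p_{n'}(m')\mid Z]$. The positive part of $P_{nn'}(m,m')-e^{\epsilon+4/L}P_{nn'}(m',m)$ then has mean at most $\delta$. Also, some noise entry exceeds $L^2/B$ in absolute value with probability at most $\delta L^{O(1)}$, and the expected number of infinite $T_i$ is at most $\mu N=o(\Lambda)$.

By Markov's inequality, there is a $z$ for which the last two bounds hold conditionally, up to a constant factor, and
$$P_{nn'}(m,m')\le e^{\epsilon+4/L}P_{nn'}(m',m)+\delta' \tag{3}$$
for all indices. Summing over $m'$ and enlarging $\delta'$ gives property 1.

Given $z$, with probability at least $1-\delta'$ every entry of $\hat p$ is within $2L^2/B+\delta'\le\delta^{\alpha-o(1)}$ of its conditional mean. Therefore
$$|P_{nn'}(m,m')-p_n(m)p_{n'}(m')|\le\delta^{\alpha-o(1)}\min\{p_n(m),p_{n'}(m')\}+\delta' .$$
Under the hypotheses of property 2, suppose by symmetry that $p_n(m)\ge\delta^{\alpha-\theta}$. By property 1, $p_{n'}(m)$ is at least a constant times $\delta^{\alpha-\theta}$. Both moments in (3) thus equal the corresponding products, up to a factor $1+o(1)$ and an additive $\delta'$. Since $\delta'=o(\delta^{1-\theta})$, property 2 follows. ∎

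*Lemma 5.3:* There is an $(f,g)$-system with $2+f+g=C$.

*Proof.* All expectations are conditional on $z$. Let $Q(t)\in[0,w]$ be the expected number of $i\le t$ with $t<T_i<\infty$. The finite $T_i$ are distinct, so $Q(t')\ge Q(t)-o(\Lambda)$ for $t<t'\le N$. Thus $Q$ is within $o(\Lambda)$ of its running maximum. Among $\lfloor\sqrt K\rfloor$ equal subintervals of $[1,N]$, there is therefore one on which $Q=d+o(\Lambda)$ for an integer $d\in[0,w]$. Call its midpoint $t_0$.

Choose an integer $\kappa=o(\Lambda)$ that exceeds $k$, the error in this approximation, and the expected number of infinite $T_i$. For $t=t_0+O(\Lambda)$, counting gives
$$\mathbb E\,\#\{i>t:\ T_i\le t+d+3\kappa\}\ge(d+3\kappa)-\kappa-(d+\kappa)=\kappa, \tag{4}$$
and, provided $d\ge3\kappa$,
$$\mathbb E\,\#\{i\le t:\ t+d-3\kappa<T_i<\infty\}\ge(d-\kappa)-(d-3\kappa)\ge\kappa. \tag{5}$$

Call cells with index divisible by $s_0$ *grid cells*. Rescale position $t$ to time $(t-t_0)/\Lambda$, so that consecutive grid cells are $(1+o(1))\epsilon/L$ apart. Let $\gamma=L^{-1/2}$, and let $\mathcal E_n(m)$ be $L^{-1}\ln(1/p_n(m))$ clipped to $[\gamma,1-\gamma]$.

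By (4) and property 1, there are a column $m$ starting by $t+d+3\kappa$ and a grid cell $n_0$ at position at least $t-2k$ with $p_{n_0}(m)\ge L^{-O(1)}$. Hence $\mathcal E_{n_0}(m)=\gamma$. Let $U$ equal $\gamma$ up to $n_0$, and the running maximum of $\mathcal E_n(m)$ over grid cells from $n_0$ on. Interpolate linearly.

By property 1, $U$ has slope at most $1+o(1)$. It reaches $1-\gamma$ by position $t+d+o(\Lambda)$, because $T_i\ge i$. In particular $d\ge(1-o(1))\Lambda$, so (5) applies. In the same way, (5) and the bound $T_i\le i+w$ for finite $T_i$ give a column $m'$ and a leftward running maximum $V$. It equals $\gamma$ beyond position $t+2k$ and reaches $1-\gamma$ by position $t-(w-d)-o(\Lambda)$.

Take any such $U$ and $V$, possibly with different starting times. Suppose both change between consecutive grid cells $n<n'$. Then
$$p_n(m)p_{n'}(m')\ge\delta^{U(n)+V(n')},\qquad p_n(m')p_{n'}(m)\le\delta^{V(n)+U(n')}.$$
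If $(U(n),V(n'))$ lies in a fixed compact subset of $\Omega$, property 2 bounds the sum of the two increments by $(\epsilon+o(1))/L$. If only one path changes, property 1 gives the same bound.

Take limits along a nonprincipal ultrafilter, with $d/\Lambda\to1+f$ and $(w-d)/\Lambda\to1+g$. The Lipschitz bounds make the convergence locally uniform, so the limiting paths satisfy (2). ∎

### B. Reflection

A **state** is a path together with a time in its domain. Its **level** $u$ is the value of the path. Its **idle** $x$ is the time elapsed since the start of the path, minus $u$. Its **lag** is $x-u$. A forward state has $x\le f$, and its **excess** is
$$\sigma=x-u+1-f=(1-u)-(f-x).$$

Over an interval, the **climb** and the idle are the increases in $u$ and $x$. The **gain** is the climb minus the idle, which is the decrease in excess. The **run** of a state with positive excess lasts until the excess first reaches zero. This happens by the end of the path. All definitions and statements have mirror versions for backward paths, with $g$ in place of $f$.

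Since $\Omega$ is relatively open, (2) survives limits. We may therefore take systems to be closed. Over all forward states of all $(f,g)$-systems, let

- $I_U$ be the largest idle of a state with level at most $\alpha$;
- $D_U$ be the largest lag.

Both maxima are attained, by translation and compactness. Put
$$J_U=I_U-\alpha,\qquad E_U=\min\{D_U,I_U\}-J_U\in[0,\alpha].$$
Define $I_V,D_V,J_V,E_V$ in the same way.

*Lemma 5.4:* (**Reflection**) Let $[t_0,t_1]$ lie in a run of a forward path $U$, and let $y(t)$ be its idle over $[t,t_1]$. Suppose $\min\{U(t),y(t)\}<\alpha$ on $(t_0,t_1)$. Then the system has a backward path $V$ starting at $t_1$ with $V\le y$ on $[t_0,t_1]$. Consequently, the idle of $V$ at $t$ is at least the climb of $U$ over $[t,t_1]$, and the gain of $U$ over $[t_0,t_1]$ is at most $D_V$.

*Proof.* For $t_0\le t<t_1$ we have $U(t)+y(t)\le1-\sigma(t)<1$. Take a backward path starting at $t'\in(t_0,t_1)$. As long as its level at $t>t_0$ is at most the idle of $U$ over $[t,t']$, the pair of levels lies in $\Omega$. By openness and (2), this inequality extends to slightly earlier times. It therefore holds down to $t_0$. Let $t'\uparrow t_1$. ∎

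Cut a run, or a subinterval of one, by repeatedly removing the shortest final segment with idle $\alpha$. Call the removed segments **pieces** and the remainder the **head**. By Lemma 5.4, each of them has climb at most $I_V$ and gain at most $D_V$. So a piece gains at most $J_V$, and the head gains at most $J_V+E_V$. A forward state whose run has $j$ pieces thus satisfies
$$\sigma\le(j+1)J_V+E_V,\qquad j\le(f-x)/\alpha. \tag{6}$$
If $\sigma\le0$, this holds with $j=0$.

Let $q=1+\lfloor(f-I_U)/\alpha\rfloor$ if $J_V\ge0$, and let $q=1$ otherwise. Define $r$ by the mirror rule, and write
$$f=J_U+q\alpha+\rho,\qquad g=J_V+r\alpha+\rho',\qquad \rho,\rho'\ge0 .$$

*Lemma 5.5:* The following inequalities and their mirror versions hold:
$$1-\rho\le qI_V+E_V, \tag{7}$$
$$1-2\rho+E_U\le qI_V+E_V. \tag{8}$$

*Proof.* By (6), $\sigma\le qJ_V+E_V$ for every state with $x>f-q\alpha$, and for every state if $J_V<0$. This covers a state attaining $I_U$, whose excess is at least $J_U+1-f=1-q\alpha-\rho$. That proves (7), and also (8) when $E_U\le\rho$.

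If $E_U>\rho$, a state attaining $D_U$ has $x\ge J_U+E_U>f-q\alpha$ and excess at least $1-q\alpha-\rho+E_U$. This gives (8). ∎

### C. Solving the Path Problem

*Theorem 5.6:* If an $(f,g)$-system exists, then $f+g\ge2\varphi$.

*Proof.* Suppose $f+g<2\varphi$. Write $f+g=X+Y$, where
$$X=I_V+\rho+(q-1)\alpha,\qquad Y=I_U+\rho'+(r-1)\alpha .$$
Lemma 5.5 gives
$$X\ge1-E_V\quad(q=1),\qquad X\ge\varphi_q+\frac{E_U-E_V}{q}\quad(q\ge2), \tag{9}$$
and the mirror bounds for $Y$. We derive a contradiction in each of four cases.

**Case 1: $\min(q,r)=1$ and $\alpha\le1/4$.** Here $1-\alpha\ge\varphi_2$. If $q=r=1$, then $f+g\ge2-2\alpha\ge2\varphi_2$. Otherwise we may assume $q=1<r$, and
$$f+g\ge1-E_V+\varphi_r+(E_V-\alpha)/r\ge1-\alpha+\varphi_r\ge\varphi_2+\varphi_r .$$

**Case 2: $\min(q,r)=1$ and $\alpha>1/4$.** Put
$$\Delta_U=D_U+1-f-D_V,\qquad \Delta_V=D_V+1-g-D_U .$$
Their sum is $2-f-g>2-2\varphi_2=1-2\alpha$. By symmetry assume $\Delta_U\ge\Delta_V$, so that $\Delta_U>1/2-\alpha\ge0$.

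Take a forward state with lag $D_U$. Its excess is $D_V+\Delta_U$. Let its run be $[t_0,t_3]$, and let $t_1\ge t_0$ be the first time with $U\ge\alpha$. By Lemma 5.4, $\sigma(t)\ge\Delta_U$ for every $t$ in the run such that $t\le t_1$ or the idle over $[t_1,t]$ is less than $\alpha$. Hence $t_1<t_3$, and the idle over $[t_1,t_3]$ is at least $\alpha$. This idle is also at most
$$1-U(t_1)-\sigma(t_1)\le1-\alpha-\Delta_U<1/2<2\alpha .$$
So the last piece $[t_2,t_3]$ has $t_2\ge t_1$, and $\sigma\ge\Delta_U$ on $[t_0,t_2]$. This piece climbs at least $\alpha+\Delta_U$. Therefore
$$0\le\chi:=U(t_2)-U(t_1)\le1-2\alpha-\Delta_U<\Delta_V\le\Delta_U. \tag{10}$$

Let $y(t)$ be the idle of $U$ over $[t,t_3]$, and let $V$ be the reflection of the last piece. The Lipschitz bound gives $V(t_1)\le y(t_1)+\chi$. On $[t_0,t_1)$ we have $U<\alpha$ and $U+y+\chi\le1-\Delta_U+\chi<1$. The continuation argument of Lemma 5.4, started just before $t_1$, yields $V(t_0)\le y(t_0)+\chi$.

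Since $t_3-t_0=2y(t_0)+\sigma(t_0)$, the state of $V$ at $t_0$ has idle $x\ge\alpha+D_V+\Delta_U-\chi$. Its excess is at least $D_U+\Delta_U+\Delta_V-2\chi>D_U$. Its run must then contain a piece, so
$$\alpha\le g-x\le1-\alpha-\Delta_U-\Delta_V+\chi-D_U<\alpha+\chi-D_U .$$
Thus $D_U<\chi$.

On the other hand, $\Delta_U,\Delta_V>0$ and (6) force $J_U,J_V\ge0$. If $r=1$, a state attaining $I_V$ has no piece, so $D_U\ge1-\alpha-\rho'>1-2\alpha\ge\chi$. If $q=1$, the mirror argument gives $D_V\ge J_U+1-f\ge1-f$, so $D_U\ge\Delta_U>\chi$. Both contradict $D_U<\chi$.

**Case 3: $q,r\ge2$ and $|q-r|\ne1$.** Assume $q\le r$. By (9),
$$f+g\ge\varphi_q+\varphi_r-\alpha\frac{r-q}{qr}.$$
Since $\varphi_r-\varphi_q=(r-q)(\alpha-\frac1{qr})$, the right side is at least $2\varphi_q$ if $q=r$ or $\alpha\ge1/(qr-1)$. Otherwise $r\ge q+2$ and $\alpha<1/(q+1)$, and
$$\varphi_q+\varphi_r-\varphi_{q+1}-\varphi_{r-1}=\frac1{q(q+1)}-\frac1{r(r-1)}\ge\frac{r-q}{qr(q+1)}\ge\alpha\frac{r-q}{qr}.$$
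Hence $f+g\ge\varphi_{q+1}+\varphi_{r-1}$.

**Case 4: $q,r\ge2$ and $|q-r|=1$.** Assume $r=q+1$. As in Case 3, we may assume $\alpha<1/(qr-1)\le1/5$. We will find two forward paths that together hold one backward path below level $\alpha$ for too long.

*Step 1: Parameter bounds.* Put
$$\bar\rho=\rho+\rho',\qquad \beta=1-qI_V,\qquad \zeta=rI_U-1-\beta+2\bar\rho .$$
Adding (8) to its mirror shows that $\zeta\ge0$. Substitution gives
$$f+g=\varphi_q+\varphi_r-\frac{\beta}{qr}+\frac\zeta r+\bar\rho\Big(1-\frac2r\Big).$$
From $f+g<\varphi_q+\varphi_r$ we obtain
$$\beta>2(\zeta+\bar\rho). \tag{11}$$
Let $G=1-f-(q-1)J_V=I_V-I_U+\beta-\rho$. From $f+g<2\varphi_q$ we obtain
$$\begin{aligned}G&\ge\frac1{qr}+\beta\Big(1-\frac1q-\frac1r\Big)-\frac\zeta r-\bar\rho\Big(1-\frac2r\Big)\\&>\alpha+\beta\Big(1-\frac1q-\frac1r-\frac1{qr}\Big)\ge\alpha.\end{aligned} \tag{12}$$
By (7), $\beta-\rho\le E_V\le\alpha$. Also $I_U>1/r$ and $\alpha<1/(2r-1)\le2/(3r)$. Together with (11), these give
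$$2\zeta+\rho<\alpha,\qquad J_U>\alpha/2>\zeta. \tag{13}$$

*Step 2: Two forward paths.* Take a state with lag $D_V$ on a backward path $V$. By (8), its excess is at least
$$1-r\alpha-\rho'+E_V\ge rJ_U+E_U-\zeta. \tag{14}$$
Its run has idle at most $g-D_V\le r\alpha-\beta+\bar\rho<r\alpha$. By (6), (13) and (14), the run has exactly $r-1\ge2$ pieces, each with climb at least $I_U-\zeta$.

Translate time so that the run ends at 0. Its last two pieces are $[0,\tau_1]$ and $[\tau_1,\tau_2]$, with climbs $H_1,H_2$. Let $U_1,U_2$ be their reflections.

At $\tau_i$, the path $U_i$ has level at most $\alpha$ and idle $x_i\ge H_i$. By (13), $x_i>\max\{\alpha,f-q\alpha\}$. Its excess is at least $x_i-\alpha+G+(q-1)J_V$, and its run has at most $q-1$ pieces. So its head $[\tau_i,\tau_i']$ gains at least $x_i-\alpha+G$. There are exactly $q-1$ pieces, since otherwise the head would gain more than $\alpha+J_V=I_V$.

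The idle of $U_i$ at $\tau_i'$ is therefore at most $f-(q-1)\alpha$. Since the head climbs at most $I_V$, this idle is also at most $I_V+\alpha-G$. Equivalently, it is at most
$$I_U+\rho+\min\{0,\alpha-\beta\}. \tag{15}$$

*Step 3: Switching between the paths.* Let $\iota$ be the idle of $U_1$ over its head, and put
$$h=I_U+\rho-H_1-\iota\in[0,\rho+\zeta].$$
Choose $\tau\in[\tau_1,\tau_2]$ so that $V$ has idle $\alpha-h$ over $[\tau_1,\tau]$. Let $H$ be its climb there, so $\tau-\tau_1=H+\alpha-h$.

The part of the run of $V$ traversed before $\tau$ has idle at most $(r-2)\alpha-\beta+\bar\rho+h$. By (11) this is less than $(r-2)\alpha$, so that part gains at most $(r-2)J_U+E_U$. Subtracting from (14) gives
$$H_1+H+h\ge2I_U-\zeta. \tag{16}$$

Let $\iota'$ be the idle of $U_2$ over $[\tau,\tau_2']$. By reflection, $U_2$ has idle at least $H$ at $\tau$, so $\iota'$ is at most (15) minus $H$. We claim that
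$$\Theta:=\iota+\iota'+\max\{0,\tau-\tau_1'\}<\alpha .$$
If $\tau\le\tau_1'$, then (11), (15) and (16) give $\Theta\le\alpha-\beta+2\rho+\zeta<\alpha$. Otherwise, use $\tau_1'-\tau_1\ge H_1-\alpha+G+2\iota$ and (12) to get
$$\Theta\le\iota+(I_U+\rho-H)+(H+2\alpha-h-H_1-G-2\iota)=2\alpha-G<\alpha .$$

*Step 4: Contradiction.* Let $W$ be a backward path starting at $\tau_2'$. Up to time $\tau_i'$, the level of $U_i$ is at most $\alpha+I_V<1-\alpha$. So (2) applies to $W$ and $U_i$ as long as $W<\alpha$. Use $U_2$ on $[\tau,\tau_2']$, use $U_1$ on $[\tau_1,\min\{\tau,\tau_1'\}]$, and use the Lipschitz bound in between. This gives $W(\tau_1)\le\Theta<\alpha$. The time elapsed on $W$ is
$$\tau_2'-\tau_1\ge2H_2+G\ge I_U+I_V+\beta-\rho-2\zeta\ge I_V+\alpha .$$
So $W$ has idle greater than $I_V$ at a level below $\alpha$, contradicting the definition of $I_V$. ∎

Lemma 5.3 and Theorem 5.6 give $C\ge2+2\varphi=c(\alpha)$. This completes the proof of Theorem 2.3.

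## VI. Related Work

**Temporal Perturbation.** The privacy model and the four costs are due to Ye et al. [1]. The closest subsequent work is [2], which proposes the RanSwitch and StaSwitch mechanisms and analyzes them through the allocating probabilities of individual values. We know of no earlier determination of the optimal delay constant.

**Private Orderings and Delays.** Meehan et al. [4] protect the order of a finite sequence using Mallows permutations. Ghazi et al. [5] study aggregation with imperfect shufflers, motivated by noisy sending times. Independent random delays appear in stop-and-go mixes [6]. Goldberg et al. [7] study optimal delays for hiding batched tasks, and adopt a one-sided privacy notion because of impossibility results in the spirit of Proposition 3.2.

**Techniques.** The scale $k\ln(1/\delta)/\epsilon$ is familiar from truncated Laplace noise for one query [8]. Shared noise improves constants in other problems, for example in Lebeda's Gaussian mechanism for counting queries [9]. The conditioning in Lemma 5.2 follows the idea of finite de Finetti theorems [10]. Kifer [11] used de Finetti's theorem to attack other privacy schemes.

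## VII. Conclusion

This paper determines the optimal maximum delay of $(\epsilon,\delta)$-TLDP to first order, for fixed $\epsilon$, an infinite value domain and a vanishing missing rate. Independent timestamp noise, which is the Gate mechanism with its gates removed by setting $a=\ell$, gives the constant 4. That constant is optimal exactly when $k\ge\delta^{-1/2+o(1)}$. Below this threshold, shared gates improve it to $c(\alpha)$. Repetitions, empty outputs and knowledge of the values give no further first-order improvement.

The result is asymptotic, and we have not optimized its lower-order terms for practical parameters. It does not determine the sharp constant for small value domains or for a constant missing rate.
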